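# On the size of semidefinite programming relaxations for complex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of a Hermitian form $z^HQz$ in $n$ variables that range over the $k$th roots of unity, or over the unit circle ($k=\infty$). For $Q\succeq0$ and $k\ge3$, So, Zhang and Ye showed that the basic semidefinite programming (SDP) relaxation has ratio $\alpha_k=(k\sin(\pi/k))^2/(4\pi)$. We determine how large an SDP must be to do better. Our bounds cover every relaxation whose feasible region does not depend on $Q$. For fixed $\delta>0$ and large $n$, the smallest such relaxation with ratio $\rho\ge\alpha_k+\delta$ has size
$$\min\{k,\,1/(1-\rho)\}^{\Theta(n)},$$
uniformly in $k$ and $\rho$. Thus any fixed improvement on the basic relaxation costs as much as enumerating a grid, up to a constant factor in the exponent. For indefinite $Q$ with zero diagonal, we show that the ratio $\Omega(1/\log n)$ cannot be improved in order by a relaxation of size $2^{n^{1-\delta}}$. All the lower bounds follow from one lifting theorem.

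**Keywords** Hermitian quadratic functions · Complex semidefinite programming · Extension complexity · Grothendieck's inequality

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27 · 68Q17

## 1 Introduction

Since the work of Goemans and Williamson [11], the standard way to approximate a nonconvex quadratic program has been to solve a small SDP and round its solution. A larger SDP can be more accurate, but little is known about how much larger it has to be.

In this paper we answer this question for the discrete problem
$$\text{maximize } z^HQz\quad\text{subject to } z_j\in\mathcal Z_k=\{1,\omega,\dots,\omega^{k-1}\},\quad j=1,\dots,n,\tag{1}$$
where $\omega=e^{2\pi i/k}$, and for the continuous problem
$$\text{maximize } z^HQz\quad\text{subject to } z_j\in\mathcal Z_\infty=\{\zeta\in\mathbb C:|\zeta|=1\},\quad j=1,\dots,n.\tag{2}$$
The basic relaxation replaces $zz^H$ by a positive semidefinite matrix with unit diagonal. For $Q\succeq0$ its approximation ratio is at least
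$$\alpha_2=\frac2\pi,\qquad \alpha_k=\frac{(k\sin(\pi/k))^2}{4\pi}\quad(3\le k<\infty),\qquad \alpha_\infty=\frac\pi4 .$$
These bounds are due to Nesterov [19] for $k=2$, to Ben-Tal, Nemirovski and Roos [3] for $k=\infty$, and to So, Zhang and Ye [23] and Zhang and Huang [25] in between. For indefinite $Q$ with zero diagonal and $k\in\{2,\infty\}$, the ratio is $\Omega(1/\log n)$ [7,18,23]. So, Zhang and Ye asked whether better guarantees are possible for (1).

Several obstacles to improvement are known. Exceeding $\alpha_k$ by a constant is NP-hard for $k\in\{2,\infty\}$ [6] and Unique Games hard for $k=3$ [14]. The basic relaxation has a logarithmic gap for indefinite real forms [1]. Ghosh et al. [10] proved sum-of-squares lower bounds of degree $n^{\Omega(1)}$ for real projection matrices.

Much less is known about *arbitrary* SDP relaxations. Lee, Raghavendra and Steurer [17] proved that an exact formulation for $k=2$ needs size $2^{\Omega(n^{2/13})}$. For constant-factor approximation of constraint satisfaction problems their bounds are quasi-polynomial. Kothari, Meka and Raghavendra [16] reached $2^{n^{\Omega(1)}}$ for linear programs. In the continuous setting, Scheiderer [21] and Fawzi [8] found convex semialgebraic sets with no exact semidefinite representation, but these results do not quantify the cost of approximating them.

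Our main contribution is to determine the trade-off between size and ratio for (1) and (2), up to a constant factor in the exponent. As in [16,17], the feasible region of a relaxation may depend on $n$ and $k$, but not on $Q$. We prove the following for every such relaxation of size $r$, with no complexity assumption. The constants $c,C>0$ are absolute.

* On positive semidefinite $Q$, its ratio is at most $\alpha_k+C(\log(r+2)/n)^c$ (Theorem 2).
* If that ratio is at least $1-\varepsilon$, and $n$ and $K=\min\{k,1/\varepsilon\}$ are at least $C$, then $r\ge K^{cn}$ (Theorem 3).
* On matrices with zero diagonal, its ratio is at most $C/\log(2+n/\log(r+2))$ (Theorem 4).

For $Q\succeq0$, the required size therefore jumps from $O(n)$ to $2^{\Omega(n)}$ at exactly the ratio $\alpha_k$. Beyond that ratio, enumeration is essentially optimal (Corollary 1). The second statement is of interest even for a fixed large $n$. Ben-Tal and Nemirovski [2] approximate the disc by a linear program of size $O(\log(1/\varepsilon))$, whereas every SDP for (2) needs size $(1/\varepsilon)^{\Omega(n)}$.

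Our approach follows [17] in turning a small relaxation into an approximate sum of squares of low degree. The difficulty is that a constant gap requires an exponentially small error. We treat the variables one at a time. At each step we average a positive semidefinite matrix, take square roots, and store their differences, magnified, in a larger positive semidefinite matrix. The order of the matrix grows quickly, but its Frobenius norm stays under control. For Theorem 3 we hide each variable in the position of a point relative to a line, which allows a magnification by a power of $K$.

A 2026 preprint of OpenAI [20], cited here from memory, gives an exponential bound for the matching polytope. As we recall it, that work also smooths semidefinite factors by averaging and taking square roots. We claim no priority for this device, and we use no result of [20].

Section 2 defines the model and proves the lifting theorem. Section 3 constructs the system of constraints that we lift. Sections 4 and 5 treat semidefinite and indefinite objectives, and Sect. 6 lists open questions.

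## 2 Semidefinite relaxations and a generic lower bound

Fix $2\le k\le\infty$. A *relaxation of size $r$* is a set $S$ of Hermitian $n\times n$ matrices with two properties:

* it contains $zz^H$ for every $z\in\mathcal Z_k^n$;
* it is an affine image of the intersection of an affine space with the cone of real positive semidefinite $r\times r$ matrices.

The basic relaxation has size at most $2n$. Put
$$\operatorname{opt}(Q)=\max_{z\in\mathcal Z_k^n}z^HQz,\qquad \operatorname{val}_S(Q)=\sup_{Z\in S}\operatorname{tr}(QZ).$$
We say that $S$ *has ratio* $\rho\in(0,1]$ on a class of matrices if $\operatorname{opt}(Q)\ge\rho\operatorname{val}_S(Q)$ throughout the class. For $k=2$ we consider only real $Q$.

The first lemma combines the factorization theorem [9,12] with a rescaling in the spirit of [5].

**Lemma 1** *Let $S$ have size $r$, and let $F\subset\mathcal Z_k^n$ be finite and nonempty. There are matrices $B_z\succeq0$ with $\|B_z\|_F\le r+1$, for $z\in F$, such that the following holds. Whenever $\beta\ge\operatorname{val}_S(Q)$, some $A\succeq0$ satisfies*
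$$\beta-z^HQz=\operatorname{tr}(AB_z)\quad(z\in F),\qquad \operatorname{tr}A\le\max_{z\in F}\,(\beta-z^HQz).$$

*Proof* Restrict the SDP to the range of a feasible matrix of maximum rank, so that it becomes strictly feasible. Let $W_z$ be a feasible preimage of $zz^H$. By strong duality, $\beta-z^HQz=\operatorname{tr}(A_0W_z)+a$ for some $A_0\succeq0$ and $a\ge0$ independent of $z$. Take $B_z=W_z\oplus1$ and $A=A_0\oplus a$.

Now restrict to the span of the ranges of the $B_z$. Apply a congruence to the $B_z$, and the dual congruence to $A$, so that $I$ maximizes the determinant on their convex hull. First-order optimality gives $\|B_z\|_F\le\operatorname{tr}B_z\le r+1$. The bound on $\operatorname{tr}A$ holds because $I$ is a convex combination of the $B_z$. □

We also need a special case of the Birman–Koplienko–Solomyak inequality [4].

**Lemma 2** *If $P,P'\succeq0$, then $\|(P^{1/2}-P'^{1/2})^2\|_F\le\|P-P'\|_F$.*

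*Proof* Let $v$ be a unit eigenvector of $P^{1/2}-P'^{1/2}$ with eigenvalue $\lambda$. Then
$$|v^T(P-P')v|=|\lambda|\,v^T(P^{1/2}+P'^{1/2})v\ge\lambda^2.$$
Square this and sum over an orthonormal eigenbasis. □

Let $p$ be a prime. A function on $\mathbb F_p^N$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. A *$d$-pseudoexpectation* is a linear functional $\tilde{\mathrm E}$ on all complex functions on $\mathbb F_p^N$, real on real functions, such that:

* $\tilde{\mathrm E}1=1$, and $|\tilde{\mathrm E}\chi|\le1$ for every character $\chi$;
* $\tilde{\mathrm E}|g|^2\ge0$ for every $g$ of degree at most $d$.

Fourier expansion shows that
$$|\tilde{\mathrm E}g|\le p^{j}\max|g|\quad\text{if $g$ depends on at most $j$ coordinates.}\tag{3}$$

An *$(L,\gamma)$-gadget*, where $L\ge1$ and $\gamma>0$, consists of probability spaces $X,Y$ and probability measures $\mu_{x,\sigma}$ on $Y$, depending measurably on $x\in X$ and $\sigma\in\mathbb F_p$. Write $\mu F=\int F\,d\mu$ and $\bar\mu_x=p^{-1}\sum_\sigma\mu_{x,\sigma}$. For every bounded measurable $F:Y\to\mathbb R$ and every $\sigma$, we require
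$$\mathrm E_x|\bar\mu_xF|^2\le L^2\,\mathrm E F^2,\qquad \mathrm E_x|\mu_{x,\sigma}F-\bar\mu_xF|^2\le\gamma^2\,\mathrm EF^2.\tag{4}$$
By summing over entries, the same bounds hold for matrix-valued $F$ in the Frobenius norm. For $x\in X^N$ and $\sigma\in\mathbb F_p^N$, we write $\mu_{x,\sigma}$ for the product measure on $Y^N$.

**Theorem 1** *Fix an $(L,\gamma)$-gadget with $\kappa:=p^{1/2}\gamma^{1/6}\le1$, a $d$-pseudoexpectation on $\mathbb F_p^N$, and a measurable map $z:Y^N\to\mathcal Z_k^n$ with finite range. Let $S$ have size $r$, and let $H,\eta>0$. Suppose that for every $x\in X^N$ there are $Q_x$ and $\beta_x\ge\operatorname{val}_S(Q_x)$ such that $f_x(y)=\beta_x-z(y)^HQ_xz(y)$ satisfies*
$$f_x\le H,\qquad \tilde{\mathrm E}_\sigma[\mu_{x,\sigma}f_x]\le-\eta .$$
*Then*
$$r+1\ge\frac\eta H\,\kappa^{-d}L^{-N}e^{-3\kappa N}.$$

*Proof* Let $B_0(y)=B_{z(y)}$ be given by Lemma 1. Put $\theta=\gamma^{1/3}$, so that $p\theta=\kappa^2$. We choose $x_1,\dots,x_N$ in turn, and construct bounded positive semidefinite functions $B_j(y_{j+1},\dots,y_N)$.

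Given $B_{j-1}$ and a candidate $x_j$, integrate out $y_j$ to obtain $P=\bar\mu_{x_j}B_{j-1}$ and $P_\sigma=\mu_{x_j,\sigma}B_{j-1}$. Let $R$ be the block column with the $p+1$ blocks
$$R_*=P^{1/2},\qquad R_\sigma=\theta^{-1}\big(P_\sigma^{1/2}-P^{1/2}\big)\quad(\sigma\in\mathbb F_p),$$
and set $B_j=RR^T$. With $V(\sigma)=(e_*+\theta e_\sigma)\otimes I$, we have, at every point,
$$\mu_{x_j,\sigma}B_{j-1}=V(\sigma)^TB_jV(\sigma).\tag{5}$$
By Lemma 2,
$$\|B_j\|_F=\|R^TR\|_F\le\|P\|_F+\theta^{-2}\sum_\sigma\|P_\sigma-P\|_F .$$
Take $L^2$ norms over $x_j,y_{j+1},\dots,y_N$ and apply (4). Since $\theta^{-2}p\gamma=\kappa^2$, we can fix $x_j$ so that
$$\big(\mathrm E\|B_j\|_F^2\big)^{1/2}\le(L+\kappa^2)\big(\mathrm E\|B_{j-1}\|_F^2\big)^{1/2}.$$
After $N$ steps we have a point $x$ and a constant matrix $B_N$ with $\|B_N\|_F\le(L+\kappa^2)^N(r+1)$.

Let $A$ be the matrix that Lemma 1 gives for $(Q_x,\beta_x)$. Identity (5) is linear in $B_j$, so it can be integrated over the later variables and iterated. The result is
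$$\mu_{x,\sigma}f_x=\Big\|B_N^{1/2}\Big(\bigotimes_j(e_*+\theta e_{\sigma_j})\otimes A^{1/2}\Big)\Big\|_F^2=\Big\|\sum_{J\subset[N]}\theta^{|J|}w_J(\sigma)\Big\|_F^2 .$$
Here $w_J$ is the term that takes $e_{\sigma_j}$ for $j\in J$ and $e_*$ for $j\notin J$. It depends only on the coordinates in $J$, and
$$\|w_J\|_F^2\le\|B_N\|_F\operatorname{tr}A\le M:=(L+\kappa^2)^N(r+1)H.$$

Expand the square. The pairs $(J,J')$ with $|J|,|J'|\le d$ add up to a sum of squares of functions of degree at most $d$, whose pseudoexpectation is nonnegative. Every other pair has $|J|+|J'|>d$. By (3),
$$-\eta\ge-M\sum_{|J|+|J'|>d}\kappa^{2(|J|+|J'|)}\ge-M\kappa^d(1+\kappa)^{2N}.$$
Finally, $(L+\kappa^2)(1+\kappa)^2\le Le^{3\kappa}$. □

We use two gadgets. The first is the usual index gadget.

**Lemma 3** (a) *Let $X=[q]$ and $Y=\mathbb F_p^q$ be uniform, and let $\mu_{x,\sigma}$ be uniform on $\{y:y_x=\sigma\}$. This is a $(1,\sqrt{p/q})$-gadget.*

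(b) *Let $X=[0,1]^2$ and $Y=[0,1]\times[0,3]$ be uniform, and let $0<s\le1/p$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Let $\mu_{x,\sigma}$ be the law of $(a,\,x_1a+x_2+\sigma s)$ for uniform $a\in[0,1]$. This is a $(\sqrt3,\sqrt{12\pi ps})$-gadget.*

*Proof* (a) The measure $\bar\mu_x$ is uniform. The functions $\mathrm E[F\mid y_x]-\mathrm EF$ are projections of $F$ onto mutually orthogonal subspaces, so their squared norms sum to at most $\mathrm EF^2$. Evaluating at one value $y_x=\sigma$ costs at most a factor $p$.

(b) Extend $F$ by zero, so that $\int F^2=3\mathrm EF^2$. Put $G(u,t)=\int F(a,ua+t)\,da$. By Jensen's inequality, $\int G(u,t)^2dt\le\int F^2$, which gives the first bound in (4).

The Fourier transform of $G(u,\cdot)$ at $\tau$ is $\hat F(-u\tau,\tau)$. We have $|e^{2\pi i\tau\delta}-1|^2\le4\pi|\tau\delta|$. Plancherel's theorem and the substitution $\xi=-u\tau$ give
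$$\int_0^1\!\!\int|G(u,t+\delta)-G(u,t)|^2\,dt\,du\le4\pi|\delta|\iint|\hat F(\xi,\tau)|^2\,d\xi\,d\tau=12\pi|\delta|\,\mathrm EF^2 .$$
Take $\delta=(\sigma-\sigma')s$ and average over $\sigma'$. □

## 3 A random system of constraints

From now on $p$ is a prime larger than a suitable absolute constant, $N\ge p^{22}$, and
$$m=p^2N,\qquad d=\lceil N/p^{20}\rceil .$$
Let $\mathcal L$ be the set of the $p^2$ affine functions $\ell:\mathbb F_p\to\mathbb F_p$. A constraint $c\in[m]$ consists of indices $v_{cj}\in[N]$ and shifts $b_{cj}\in\mathbb F_p$, for $j\in\mathbb F_p$. It is *satisfied* by $\sigma\in\mathbb F_p^N$ if the function $j\mapsto\sigma_{v_{cj}}+b_{cj}$ belongs to $\mathcal L$.

For $u:[N]\times\mathbb F_p\to\mathbb C$, define
$$\|u\|^2=\mathrm E_{c,j}\sum_{\tau\in\mathbb F_p}|u(v_{cj},\tau)|^2,\qquad a_c(\ell)=\mathrm E_j\,u\big(v_{cj},\ell(j)-b_{cj}\big).\tag{6}$$
Thus $a_c\in\mathbb C^{\mathcal L}$ depends linearly on $u$. Part (a) of the next lemma is the standard argument of Grigoriev, Schoenebeck and Tulsiani [13,22,24]. We include it because we need polynomial dependence on $p$.

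**Lemma 4** *There is a system of $m$ constraints with the following properties.*

(a) *There is a $d$-pseudoexpectation that, on functions of the variables of any one constraint, is a true expectation over assignments satisfying that constraint.*

(b) *Every $u$ satisfies $\mathrm E_c\|a_c\|_\infty\le7p^{-1/5}\|u\|$.*

(c) *No assignment satisfies more than half of the constraints.*

*Proof* Choose all $v_{cj}$ and $b_{cj}$ independently and uniformly. We show that each of (a) and (b) holds with probability at least $3/4$.

(a) Put $D=N/p^{19}$, so that $16d\le D$. List the $ph$ indices of some $h\le D$ constraints, and call an entry a repeat if it has occurred earlier in the list. The probability of at least $5h/4$ repeats is at most $(ep^2h/N)^{5h/4}$. The sum of these bounds over all nonempty sets of at most $D$ constraints is at most
$$\sum_{1\le h\le D}\big((ep^2)^{9/4}(h/N)^{1/4}\big)^h\le\sum_{h\ge1}\big(e^{9/4}p^{-1/4}\big)^h<\tfrac14 .$$
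Assume that no such set has that many repeats.

A *combination* is a family $w=(w_c)$ of vectors in $\mathcal L^\perp\subset\mathbb F_p^p$. Its size is the number of nonzero $w_c$. Define $A(w)\in\mathbb F_p^N$ and $b(w)\in\mathbb F_p$ by
$$\sum_{c,j}w_{cj}(\sigma_{v_{cj}}+b_{cj})=A(w)\cdot\sigma+b(w).$$
A nonzero vector of $\mathcal L^\perp$ has at least three nonzero entries, and each repeat accounts for at most two entries of the list that share an index. So a combination of size $0<h\le D$ has
$$|\operatorname{supp}A(w)|>3h-5h/2=h/2.\tag{7}$$

Call $A\in\mathbb F_p^N$ *derivable* if $|\operatorname{supp}A|\le2d$ and $A=A(w)$ for some $w$ of size at most $D/2$. By (7), this $w$ is unique and has size at most $4d\le D/4$. Write $\mathrm e(t)=e^{2\pi it/p}$. Set $\tilde{\mathrm E}\,\mathrm e(A\cdot\sigma)=\mathrm e(-b(w))$ if $A$ is derivable, and $\tilde{\mathrm E}\,\mathrm e(A\cdot\sigma)=0$ otherwise.

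If a sum of two derivable vectors has support of size at most $2d$, it is derivable and the phases multiply. Hence having a derivable difference is an equivalence relation on vectors with support of size at most $d$. The matrix $\big(\tilde{\mathrm E}\,\mathrm e((A-A')\cdot\sigma)\big)$ indexed by these vectors is block diagonal, with one block of the form $vv^H$ for each class. So $\tilde{\mathrm E}$ is a $d$-pseudoexpectation.

Since $p\le d$, it is nonnegative on nonnegative functions of the variables of a constraint $c$. The indicator that $c$ is satisfied is the average of $\mathrm e(A(w)\cdot\sigma+b(w))$ over all $w$ supported on $c$. Its pseudoexpectation is therefore $1$.

(b) Put $M=p^{1/5}$. First fix a function $u$ with values in $(\mathbb Z+i\mathbb Z)/M$ whose rows $u(v,\cdot)$ all have Euclidean norm at most $M$. There are at most $(3M^2)^{2pN}$ such functions.

For fixed $c$ and $\ell$, the $p$ numbers $|u(v_{cj},\ell(j)-b_{cj})|$ are independent, lie in $[0,M]$, and have mean at most $M/\sqrt p\le1/M$. By Hoeffding's inequality, $|a_c(\ell)|>2/M$ has probability at most $e^{-2M}$. So the expectation of $\|a_c\|_\infty$ is at most $2/M+Mp^2e^{-2M}\le3/M$.

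Apply Hoeffding's inequality again, this time over $c$. The event $\mathrm E_c\|a_c\|_\infty>4/M$ has probability at most $\exp(-2p^{6/5}N)$. A union bound excludes it for all these functions at once.

Now let $u$ be arbitrary with $\|u\|=1$. Replacing the rows of norm greater than $M$ by zero changes $\mathrm E_c\|a_c\|_\infty$ by at most $1/M$. Rounding the remaining real and imaginary parts toward zero changes it by at most $2/M$. This proves (b).

(c) Apply (b) to $u(v,\tau)=\mathbf 1[\tau=\sigma_v]$. Then $\|u\|=1$, and $\|a_c\|_\infty=1$ for every satisfied constraint. □

We fix such a system and its pseudoexpectation for the rest of the paper.

**Lemma 5** *Let $\Phi$ be a Hermitian form in $n_0\le p^{12}N$ variables, with $|\Phi|\le4$ on $\mathcal Z_k^{n_0}$. Let $\zeta:\mathbb F_p^N\to\mathcal Z_k^{n_0}$ be a map each of whose coordinates depends on at most two variables. Suppose that $\tilde{\mathrm E}\,\Phi(\zeta(\sigma))\ge\beta+1/p$ for some $\beta\le1$.*

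*Let $S$ be a relaxation of size $r$ in $n\ge p^{530}N$ variables, and suppose that $N\ge p^{22}\log(r+2)$. Then $\Phi$ can be placed on $n_0$ of the $n$ variables so that the resulting matrix $Q$ has $\operatorname{val}_S(Q)>\beta$.*

*Proof* Use Lemma 3(a) with $q=p^{259}$, so that $\kappa=p^{-21}$. Suppose that a coordinate of $\zeta$ is a function of $(\sigma_v,\sigma_{v'})$. Give it $q^2$ copies, indexed by $(e,e')\in[q]^2$. In the point $z(y)$, copy $(e,e')$ takes the value of this function at $(y_{v,e},y_{v',e'})$. Unused variables equal $1$.

Let $Q_x$ be $\Phi$ placed on the copies $(x_v,x_{v'})$. Under $\mu_{x,\sigma}$ we have $z(y)^HQ_xz(y)=\Phi(\zeta(\sigma))$. If $\operatorname{val}_S(Q_x)\le\beta$ for every $x$, then Theorem 1 with $H=5$ and $\eta=1/p$ gives
$$5p(r+1)\ge\kappa^{-d}e^{-3\kappa N}\ge e^d\ge(r+2)^{p^2},$$
which is false. □

## 4 Problems where $Q$ is positive semidefinite

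### 4.1 The ratio $\alpha_k$

Let $g$ be a standard complex Gaussian variable. When $k=2$, we instead take $g$ to be real, and all vector spaces below to be real. Define
$$h(w)=\max_{\zeta\in\mathcal Z_k}\operatorname{Re}(\bar\zeta w),\qquad \varphi(w)=(|w|-t_0)_+,\qquad t_0=\tfrac1{10}\sqrt{\log p}.$$
The function $\varphi$ is needed only in Sect. 5. For $3\le k<\infty$, integration in polar coordinates, as in [23], gives
$$\mathrm Eh(g)=\frac{\sqrt\pi}2\cdot\frac k\pi\sin\frac\pi k=\sqrt{\alpha_k}.$$
The identity $\mathrm Eh(g)=\sqrt{\alpha_k}$ also holds for $k=2$ and $k=\infty$. We write $a\cdot\xi=\sum_\ell a(\ell)\xi_\ell$.

**Lemma 6** *There is a multiset $\Xi\subset\mathcal Z_k^{\mathcal L}$ of size $p^9$ such that, for every $a$ with $\|a\|_2=1$ and each $\psi\in\{h,\varphi\}$,*
$$\mathrm E_{\xi\in\Xi}|a\cdot\xi|^2\le1+\frac1p,\qquad \big|\mathrm E_{\xi\in\Xi}\,\psi(a\cdot\xi)-\mathrm E\psi(g)\big|\le\frac1p+C\|a\|_\infty^{1/3}.$$

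*Proof* First let $\xi$ be uniform on $\mathcal Z_k^{\mathcal L}$. Its coordinates have the same first and second real moments as $g$. Smooth the 1-Lipschitz function $\psi$ at scale $\delta$, and replace the coordinates by Gaussians one at a time. Taylor's theorem bounds the total error by $O(\delta+\delta^{-2}\sum_\ell|a(\ell)|^3)$. Take $\delta=\|a\|_\infty^{1/3}$.

Now draw $p^9$ independent samples. As functions of the unit vector $a$, both $|a\cdot\xi|^2$ and $\psi(a\cdot\xi)$ are bounded by $p^2$ and are $2p^2$-Lipschitz. A net of mesh $1/(8p^3)$ has $\exp(O(p^2\log p))$ points. At each of them, a sampling error above $1/(2p)$ has probability $\exp(-\Omega(p^3))$. A union bound finishes the proof. □

Let $\mathcal U$ be the space of functions $u$ with $\sum_\tau u(v,\tau)=0$ for every $v$, where $v$ ranges over the indices that occur in the system. Give it the norm in (6). The values of a random $\ell\in\mathcal L$ are uniform and pairwise independent, so
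$$\|a_c\|_2^2=\mathrm E_j\sum_\tau|u(v_{cj},\tau)|^2,\qquad \mathrm E_c\|a_c\|_2^2=\|u\|^2\qquad(u\in\mathcal U).$$
Hölder's inequality and Lemma 4(b) then give
$$\mathrm E_c\big[\|a_c\|_2^{2/3}\|a_c\|_\infty^{1/3}\big]\le2p^{-1/15}\|u\|.\tag{8}$$

Give $[m]\times\Xi$ the uniform probability measure, and define
$$T:\mathcal U\to L^2([m]\times\Xi),\qquad (Tu)(c,\xi)=a_c\cdot\xi .$$
By Lemma 6, $\|T\|^2\le1+1/p$. Our objective is the positive semidefinite form $\Phi(z)=\|T^*z\|^2$, which has $p^{11}N$ variables.

For $\sigma\in\mathbb F_p^N$, let $\ell_c\in\mathcal L$ agree with $j\mapsto\sigma_{v_{cj}}+b_{cj}$ at $j=0$ and $j=1$. Put $\zeta(\sigma)(c,\xi)=\xi_{\ell_c}$. Each coordinate of $\zeta$ lies in $\mathcal Z_k$ and depends on at most two variables.

**Lemma 7** *We have $\Phi(z)\le\alpha_k+Cp^{-1/15}$ at every feasible $z$, while $\tilde{\mathrm E}\,\Phi(\zeta(\sigma))\ge1-3p^{-1/2}$.*

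*Proof* Let $z$ be feasible and $\|u\|=1$. Since $h$ is positively homogeneous, Lemma 6 and (8) give
$$\operatorname{Re}\langle z,Tu\rangle\le\mathrm E_{c,\xi}\,h(a_c\cdot\xi)\le\sqrt{\alpha_k}+Cp^{-1/15}.$$
Maximizing over $u$ proves the first claim.

For the second, let $u_\sigma(v,\tau)=\mathbf 1[\tau=\sigma_v]-1/p$, so that $\|u_\sigma\|^2=1-1/p$. The coordinates of $T^*\zeta(\sigma)-u_\sigma$ have degree at most two. Its squared norm therefore has nonnegative pseudoexpectation, and
$$\tilde{\mathrm E}\,\Phi(\zeta(\sigma))\ge2\,\tilde{\mathrm E}\operatorname{Re}\langle\zeta(\sigma),Tu_\sigma\rangle-1 .$$
The inner product is an average over $c$ of terms that depend only on the variables of $c$. If $\sigma$ satisfies $c$, then $a_c(\ell_c)=\|a_c\|_2^2=1-1/p$, so $\|a_c-e_{\ell_c}\|_2^2=1/p$. The term of $c$ then has real part at least $1-\sqrt{2/p}$. Apply Lemma 4(a). □

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for all $n$ and $2\le k\le\infty$. If a relaxation of size $r$ has ratio $\rho$ on positive semidefinite matrices, then*
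$$\rho\le\alpha_k+C\Big(\frac{\log(r+2)}n\Big)^c.$$

*Proof* Put $\lambda=n/\log(r+2)$. We may assume that $\lambda$ is large. Choose a prime $p$ and an integer $N$ with
$$\tfrac12\lambda^{1/600}\le p\le\lambda^{1/600},\qquad N=\lfloor n/p^{530}\rfloor.\tag{9}$$
Then $N\ge p^{22}\log(r+2)$. Lemmas 5 and 7 give a matrix $Q\succeq0$ with $\operatorname{opt}(Q)\le\alpha_k+Cp^{-1/15}$ and $\operatorname{val}_S(Q)>1-4p^{-1/2}$. □

### 4.2 Ratios close to one

To make $\gamma$ small, the index gadget needs many variables. The gadget of Lemma 3(b) needs only two real numbers, given to high precision. We show next that a bounded number of unimodular variables can carry out the necessary arithmetic.

In this subsection $p$ is one fixed large prime, so constants depending on $p$ are absolute. We reserve a variable $z_0$ and work with the ratios $\zeta=z_j\bar z_0$. The real part and the squared modulus of an affine function of these ratios are Hermitian forms in $z$.

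For $x\in([0,1]^2)^N$ and $y\in(\mathbb R^2)^N$, put
$$t_v=(y_{v,2}-x_{v,1}y_{v,1}-x_{v,2})/s .$$
Under the measure $\mu_{x,\sigma}$ of Lemma 3(b) we have $t=\sigma$. For a constraint $c$, let $t^{c,\ell}\in\{0,\dots,p-1\}^p$ represent the vector $(\ell(j)-b_{cj})_j$, and define
$$P_c(t)=\prod_{\ell\in\mathcal L}\Big(4\sum_j\big(t_{v_{cj}}-t_j^{c,\ell}\big)^2\Big).$$
This polynomial vanishes at every assignment that satisfies $c$. It is at least $1$ if a nearest point to $t$ in $\{0,\dots,p-1\}^N$ violates $c$. By Lemma 4(c),
$$\mathrm E_c\min\{1,P_c(t)\}\ge\tfrac12\qquad\text{for all }t\in\mathbb R^N.\tag{10}$$

**Lemma 8** *There is an absolute constant $C_1$ such that the following holds whenever $0<s\le1/p$ and $k\ge s^{-C_1}$. There are a measurable map $z:Y^N\to\mathcal Z_k^{n_0}$ with finite range and $n_0\le C_1N$, and Hermitian forms $\Psi_{x,c}$, such that:*

(a) *the moduli of the coefficients of $\Psi_{x,c}$ sum to at most $s^{-C_1}$;*

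(b) *$\mathrm E_c\Psi_{x,c}(z)\ge1/3$ for every $z\in\mathcal Z_\infty^{n_0}$;*

(c) *$\Psi_{x,c}(z(y))$ depends on $y$ only through the $y_{v_{cj}}$, and differs from $P_c(t)$ by at most $1/8$.*

*Proof* In terms of the $2p$ real coordinates of the $y_{v_{cj}}$, the polynomial $P_c$ has degree at most $2p^2$ and coefficients $O(s^{-2p^2})$. Fix a program that computes all monomials of degree at most $2p^2$ in $2p$ inputs, using only squarings and fixed real linear combinations. This is possible because $4ab=(a+b)^2-(a-b)^2$. Let $R$ bound all its values on inputs from $[0,3]$. Use one copy of the program for each constraint, with shared inputs. There are $O(N)$ values in total, and none depends on $x$.

Let $\nu>0$ be small. Represent each value $a$ by $\hat a=R(\zeta_1+\zeta_2)/2$. Here and below, every value has its own unimodular variables $\zeta_i$. Introduce the following *residuals*:
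$$\begin{array}{ll}
\hat a-(\zeta_3-1)/(i\nu^4)&\text{for every value }a,\\[2pt]
\hat a-\sum_j\lambda_j\hat a_j&\text{for a step }a=\sum_j\lambda_ja_j,\\[2pt]
\zeta_4-(1+i\nu\hat a-\nu^2\hat b/2)&\text{for a step }b=a^2 .
\end{array}$$
Let $\Lambda_{x,c}$ be obtained from $P_c$ by replacing each nonconstant monomial $a$ by $\operatorname{Re}\hat a$. Choose $W=O(s^{-2p^2})$ so that $|\Lambda_{x,c}|\le W-1$ everywhere, for all $x$ and $c$. Define
$$\Psi_{x,c}=\Lambda_{x,c}+W\nu^{-6}\sum|\text{residual}|^2 .$$
The sum runs over the residuals of the program of $c$, including those of its inputs.

*The lower bound.* If one of these residuals has modulus greater than $\nu^3$, then $\Psi_{x,c}\ge1$. Suppose that none does. The number $w=(\zeta_3-1)/(i\nu^4)$ satisfies $|1+i\nu^4w|=1$, so $\operatorname{Im}w=\nu^4|w|^2/2$. Since $|w|\le R+1$, every value has $\operatorname{Im}\hat a=O(\nu^3)$.

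For a squaring, put $a'=\operatorname{Re}\hat a$ and $b'=\operatorname{Re}\hat b$. Then
$$1+O(\nu^3)=|1+i\nu a'-\nu^2b'/2|^2=1+\nu^2(a'^2-b')+O(\nu^4),$$
so $b'=a'^2+O(\nu)$. The real parts are bounded by $R$, and they follow each step of the program up to an error $O(\nu)$. Let $t$ be computed from the real parts of the inputs. In both cases,
$$\Psi_{x,c}\ge\min\{1,P_c(t)\}-O(W\nu).\tag{11}$$

*The points $z(y)$.* Run the programs on $y$ and set $z_0=1$. For a value $a$, take $\zeta_1=\bar\zeta_2=e^{i\arccos(a/R)}$ and $\zeta_3=e^{i\nu^4a}$. For a step $b=a^2$, let $\zeta_4$ be the nearest unimodular number to $1+i\nu a-\nu^2a^2/2$, whose modulus is $1+O(\nu^4)$. Then $\hat a=a$, and all residuals are $O(\nu^4)$.

Round every variable to a nearest point of $\mathcal Z_k$, breaking ties by a fixed rule. If $k=\infty$, round to $\mathcal Z_{\lceil\nu^{-8}\rceil}$ instead. Provided that $k\ge\nu^{-8}$, we now have $\hat a=a+O(\nu^8)$, and the residuals are still $O(\nu^4)$. Therefore
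$$\Psi_{x,c}(z(y))=P_c(t)+O(W\nu^2).\tag{12}$$

Take $\nu=c_0/W$ for a small constant $c_0$. Then (10) and (11) give (b), and (12) gives (c). The moduli of the coefficients sum to $O(W\nu^{-14})$. For large $C_1$, both this quantity and $\nu^{-8}$ are at most $s^{-C_1}$. □

**Theorem 3** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge C$, and let $K$ be a real number with $C\le K\le k\le\infty$. Every relaxation with ratio $1-1/K$ on positive semidefinite matrices has size at least $K^{cn}$.*

*Proof* Take $N=\lfloor n/C_1\rfloor$, and define $s$ by $12s^{-C_1}=K$. Apply Lemma 8, setting unused variables to $1$. Let $\Psi_x$ be the matrix of $\mathrm E_c\Psi_{x,c}$, and let $\Delta_x$ be the diagonal matrix of its absolute row sums. Then $Q_x=\Delta_x-\Psi_x$ is positive semidefinite by diagonal dominance.

Put $\tau_x=\operatorname{tr}\Delta_x\le K/12$. Lemma 8(b) gives
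$$\operatorname{opt}(Q_x)\le\tau_x-\tfrac13\le\big(1-\tfrac1K\big)\big(\tau_x-\tfrac14\big).$$
Hence $\beta_x=\tau_x-1/4$ is at least $\operatorname{val}_S(Q_x)$. In the notation of Theorem 1,
$$f_x(y)=\mathrm E_c\Psi_{x,c}(z(y))-\tfrac14\le K/12 .$$
By Lemma 8(c), the integral of $\Psi_{x,c}(z(y))$ against $\mu_{x,\sigma}$ depends only on the variables of $c$. It is at most $1/8$ when $\sigma$ satisfies $c$. By Lemma 4(a), $\tilde{\mathrm E}[\mu_{x,\sigma}f_x]\le-1/8$.

For the gadget of Lemma 3(b) we have $\kappa=O(s^{1/12})$, so $\kappa\le s^{1/13}$ when $K$ is large. Since $\sqrt3e^3<35$, Theorem 1 gives
$$r+1\ge K^{-1}\,35^{-N}(K/12)^{N/(13C_1p^{20})}.$$
The right-hand side exceeds $K^{cn}+1$ when $K$ and $n$ are large. □

We can now determine the size of the best relaxation.

**Corollary 1** *For every $\delta>0$ there are $c_\delta>0$ and $n_\delta$ with the following property. Let $n\ge n_\delta$, $2\le k\le\infty$ and $\alpha_k+\delta\le\rho\le1$. Put $K=\min\{k,1/(1-\rho)\}$. If $K<\infty$, the least size of a relaxation with ratio $\rho$ on positive semidefinite matrices lies between $K^{c_\delta n}$ and $K^{5n}$. If $K=\infty$, there is no such relaxation.*

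*Proof* The lower bound follows from Theorem 3 if $K\ge C$, and from Theorem 2 otherwise. If $K=\infty$, Theorem 3 applies with arbitrarily large parameters.

For the upper bound, note that $K\ge2$, and put $q=\lceil5K\rceil$. If $k<q$, use the convex hull of all the matrices $zz^H$, which has size at most $k^n$. Otherwise let $V$ be the vertex set of a regular $q$-gon circumscribed about the unit circle, and take
$$S=\big\{Z:\ Z\preceq Z'\text{ for some }Z'\in\operatorname{conv}\{ww^H:w\in V^n\}\big\}.$$
This set has size at most $q^n+2n\le K^{5n}$. It contains $zz^H$, since independent $w_j\in V$ with means $z_j$ satisfy $\mathrm E\,ww^H\succeq zz^H$. Since $k\ge q$, we have $\cos^2(\pi/q)V\subset\operatorname{conv}\mathcal Z_k$. By convexity of the objective, $S$ has ratio $\cos^4(\pi/q)\ge1-2\pi^2/q^2\ge1-1/K=\rho$. □

In particular, for large $n$, the smallest exact SDP formulation of (1) has size $k^{\Theta(n)}$, uniformly in $k$. For $k=2$ this is the statement that the cut polytope has semidefinite extension complexity $2^{\Theta(n)}$.

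## 5 Problems where $Q$ is not positive semidefinite

We return to the operator $T$ of Sect. 4.1, with $p$ again allowed to grow. As in the gap constructions of [1,15], we subtract a multiple of the identity. Put $\varepsilon=p^{-1/8}$ and
$$\Phi_0(z)=\|T^*z\|^2-(1-\varepsilon)\|z\|^2 .$$
If $\Phi_0(z)>0$, then $z$ is close to the range of $T$. Vectors in that range have Gaussian tails on most constraints, so a bounded $z$ must have small norm. The next lemma makes this precise.

**Lemma 9** *If $|z(c,\xi)|\le1$ for all $c$ and $\xi$, with $z$ real when $k=2$, then $\Phi_0(z)\le C\varepsilon/\log p$.*

*Proof* Assume that $\Phi_0(z)>0$, and put $u=T^*z$. Then
$$(1-\varepsilon)\|z\|^2<\|u\|^2\le(1+1/p)\|z\|^2.$$
Consequently $\Phi_0(z)\le2\varepsilon\|z\|^2$, and
$$\|z-Tu\|^2\le\|z\|^2-(1-1/p)\|u\|^2\le2\varepsilon .$$
Let $\mathcal B$ be the set of constraints with $\|a_c\|_2\ge1/t_0$. For $c\in\mathcal B$,
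$$|z(c,\xi)-a_c\cdot\xi|\ge(|a_c\cdot\xi|-1)_+\ge\|a_c\|_2\,\varphi\big(a_c\cdot\xi/\|a_c\|_2\big).$$
The choice of $t_0$ ensures that $\mathrm E\varphi(g)\ge2p^{-1/32}$ for large $p$. Average the last display over $c$ and $\xi$. By Lemma 6 and (8),
$$\sqrt{2\varepsilon}\ge\frac{p^{-1/32}}{t_0}\cdot\frac{|\mathcal B|}m-Cp^{-1/15}.$$
Thus $|\mathcal B|/m\le Ct_0p^{-1/32}$. Outside $\mathcal B$, use $|z|^2\le2|z-Tu|^2+2|Tu|^2$. This gives
$$\|z\|^2\le\frac{|\mathcal B|}m+4\varepsilon+\frac4{t_0^2}\le\frac C{\log p}.\qquad\square$$

**Theorem 4** *There is an absolute constant $C$ such that the following holds for all $n$ and $2\le k\le\infty$. If a relaxation of size $r$ has ratio $\rho$ on Hermitian matrices with zero diagonal, then*
$$\rho\le\frac C{\log\big(2+n/\log(r+2)\big)} .$$

*Proof* We may assume that $n/\log(r+2)$ is large. Choose $p$ and $N$ by (9). The operator $TT^*-(1-\varepsilon)I$ has norm at most $1$. Since our inner product is an average, the matrix of $\Phi_0$ has trace of modulus at most $1$.

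Replace each variable of $\Phi_0$ by the average of $p$ new variables. This divides the trace by $p$. Delete the diagonal, and call the resulting form $\Phi_1$. The deletion changes the value at every unimodular point by at most $1/p$. By Lemma 9, the maximum of $\Phi_1$ over feasible points is $O(\varepsilon/\log p)$.

Extend $\zeta(\sigma)$ by repeating each coordinate $p$ times. By Lemma 7,
$$\tilde{\mathrm E}\,\Phi_1(\zeta(\sigma))\ge\varepsilon-3p^{-1/2}-1/p\ge\varepsilon/2+1/p .$$
The form $\Phi_1$ has $p^{12}N$ variables, and its modulus at feasible points is at most $4$. Lemma 5 gives a matrix $Q$ with zero diagonal such that $\operatorname{val}_S(Q)>\varepsilon/2$ and $\operatorname{opt}(Q)=O(\varepsilon/\log p)$. □

Combining Theorem 4 with the guarantees of [7,18,23], we obtain the following.

**Corollary 2** *Fix $0<\delta<1$ and $k\in\{2,\infty\}$. On matrices with zero diagonal, the best ratio of a relaxation of size at most $2^{n^{1-\delta}}$ is $\Theta(1/\log n)$. The basic relaxation attains this order.*

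## 6 Conclusion

Among relaxations whose feasible region is independent of the objective, the guarantees of So, Zhang and Ye are optimal far beyond polynomial size. The ratio $\alpha_k$ is asymptotically best possible for size $2^{o(n)}$, and the order $1/\log n$ for size $2^{n^{1-\delta}}$. Above $\alpha_k$, the discrete and continuous problems obey the same law, with $1/(1-\rho)$ playing the role of $k$.

We have made no attempt to optimize the exponents. It would be interesting to know whether an exact formulation of (1) needs size $k^{(1-o(1))n}$ as $k$ and $n$ grow, and to find the smallest $n$ for which approximating (2) requires size polynomial in $1/\varepsilon$. Our results do not cover relaxations whose constraints are computed from $Q$. Finally, Theorem 1 uses the quadratic structure only through Lemma 1, so it can be combined with sum-of-squares lower bounds for other problems.

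## References

1. Alon, N., Makarychev, K., Makarychev, Y., Naor, A.: Quadratic forms on graphs. Invent. Math. **163**, 499–522 (2006)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Ben-Tal, A., Nemirovski, A., Roos, C.: Extended matrix cube theorems with applications to μ-theory in control. Math. Oper. Res. **28**, 497–523 (2003)
4. Birman, M.S., Koplienko, L.S., Solomyak, M.Z.: Estimates for the spectrum of the difference between fractional powers of two self-adjoint operators. Soviet Math. (Iz. VUZ) **19**(3), 1–6 (1975)
5. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
6. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory Comput. **13**(15), 1–24 (2017)
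7. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: Proc. 45th FOCS, pp. 54–60 (2004)
8. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension 3×2. Commun. Math. Phys. **386**, 1319–1335 (2021)
9. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2), Article 17 (2015)
10. Ghosh, M., Jeronimo, F.G., Jones, C., Potechin, A., Rajendran, G.: Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In: Proc. 61st FOCS (2020)
11. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**, 1115–1145 (1995)
12. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
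13. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
14. Khot, S., Naor, A.: Approximate kernel clustering. Mathematika **55**, 129–165 (2009)
15. Khot, S., O'Donnell, R.: SDP gaps and UGC-hardness for Max-Cut-Gain. Theory Comput. **5**, 83–117 (2009)
16. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proc. 49th STOC (2017)
17. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. 47th STOC, pp. 567–576 (2015)
18. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
19. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
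20. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint (2026). Cited from memory, details not verified
21. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
22. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proc. 49th FOCS, pp. 593–602 (2008)
23. So, A.M.-C., Zhang, J., Ye, Y.: On approximating complex quadratic optimization problems via semidefinite programming relaxations. Math. Program. **110**, 93–110 (2007)
24. Tulsiani, M.: CSP gaps and reductions in the Lasserre hierarchy. In: Proc. 41st STOC, pp. 303–312 (2009)
25. Zhang, S., Huang, Y.: Complex quadratic optimization and semidefinite programming. SIAM J. Optim. **16**, 871–890 (2006)
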